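# Minimum compliance of frames under refinement of the ground structure: collapse at a sharp rate and recovery of the Michell limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-compliance frames can now be computed to certified global optimality on a given ground structure. We ask what this optimum converges to when the ground structure is refined. For trusses, the limit is Michell's. For planar Euler–Bernoulli frames whose moments of inertia are quadratic in the cross-section areas, we prove that the limit is zero, for every volume bound and any two or more point supports. On ground structures containing a regular triangulation of size $h$, the global minimum is of exact order $h\log^3(1/h)$. One explicit design attains this order for all loads simultaneously, and no ground structure with elements of length at least $h$ does better. For self-equilibrated loads without supports, the limit is Maxwell's load-path bound. The collapse is a defect of the beam model. With Timoshenko elements, the infimum over all ground structures is positive, and it is asymptotic to Michell's value for small volumes.

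**Keywords:** discrete topology optimization, frame structures, ground structure, mesh dependence, Michell truss, Cauchy transform

## 1 Introduction

The theory of optimal layouts starts with two lower bounds. Maxwell (1870) obtained the first, which amounts to testing a truss with a uniform dilation. Michell (1904) admitted all virtual displacements with bounded strain, and obtained the sharp one. The ground structure method of Dorn et al. (1964) restricts the layout to a finite list of candidate elements. For trusses, the restricted problem is convex (Achtziger et al., 1992), and Michell's problem describes its limit on dense ground structures (Bouchitté et al., 2008). Problems of Michell type also arise as small-volume limits of continuum shape optimization (Olbermann, 2017; Babadjian et al., 2023; Andreakis et al., 2026).

For rigid-jointed frames, even the restricted problem is non-convex. Tyburec et al. (2021) solved it globally by the moment-sum-of-squares hierarchy. They also showed that the truss optimum bounds the frame optimum from above. Later work treats minimum weight (Tyburec et al., 2023), sparsity (Handa et al., 2025) and harmonic loads (Tyburec et al., 2026). All these results concern one fixed ground structure. We know of no result on the limit of the frame optimum as the ground structure grows.

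Two known effects are relevant to this limit. First, a stiffness that grows faster than the volume rewards concentration of material, which produces the ribs and the mesh dependence of optimal plates (Cheng and Olhoff, 1981). Second, networks whose links are stiffer in shear than in extension have a negative Poisson ratio (Rothenburg et al., 1991), and the soft deformations of dilational materials are conformal maps (Sun et al., 2012; Czajkowski et al., 2022).

### 1.1 Motivation

The introductory problem of Tyburec et al. (2021) has two clamped nodes, one loaded node and two elements. Its global minimum compliance is $2.719$. Fill the triangle spanned by these nodes with a finer and finer ground structure, and keep the volume, the material and the load unchanged. How much can be gained?

One expects a bounded gain. The load has to travel a fixed distance, and most cuts between the load and the supports meet only a bounded cross-section area. A few very stiff short elements do not help, because the remaining elements still bend. A uniform fine lattice does not help enough either, because it still deforms conformally at a bounded energy.

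However, the two effects reinforce each other. The fine lattice makes the displacement nearly holomorphic, and the stiff spots make its second derivative nearly vanish at selected points. If there are enough such points, the whole displacement is close to a similarity $\alpha+\beta z$. Two supports then exclude the similarity.

### 1.2 Aims and novelty

We determine the limit and the exact order of convergence. Let the Young modulus be one, let $V$ be the volume bound, and let the moments of inertia be $I=c_{\mathrm{II}}a^2$. This is the law of every cross-section that is scaled without changing its shape. Theorems 1 and 2 show that the global minimum $c^*$ on a regular ground structure of small size $h$ satisfies

$$
\frac1C\,\frac{h\log^3(1/h)}{c_{\mathrm{II}}V^2}\;\le\; c^*\;\le\; C\,\frac{h\log^3(1/h)}{c_{\mathrm{II}}V^2}. \tag{1}
$$

In particular, the truss upper bound overestimates the frame optimum by an unbounded factor. The upper bound in (1) also covers multiple load cases, self-weight and the laws $I=c_{\mathrm{II}}a^2+c_{\mathrm{III}}a^3$ with $c_{\mathrm{II}}>0$. We do not settle the purely cubic Euler–Bernoulli case.

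Section 2 recalls the Cauchy transform. Sections 3.1 and 3.2 construct the design, and Section 3.3 proves the lower bound. Section 3.4 treats self-equilibrated loads, and Section 3.5 shows that Timoshenko elements restore Michell's limit. Section 4 applies the results to four problems, and Section 5 concludes.

## 2 Cauchy transform

We identify the plane with $\mathbb C$, write $D(z,r)$ for an open disc, and set $\partial=\frac12(\partial_x-\mathrm i\partial_y)$ and $\bar\partial=\frac12(\partial_x+\mathrm i\partial_y)$. For a displacement $u$, the quantities $\operatorname{Re}\partial u$, $\operatorname{Im}\partial u$ and $\bar\partial u$ are the local dilation, rotation and shear. Integrals over planar sets are taken with respect to area.

For a bounded, compactly supported function $g$, define

$$
\mathcal Cg(z)=\frac1\pi\int\frac{g(\zeta)}{z-\zeta}.
$$

We use the following standard facts (Astala et al., 2009, Chapter 4).

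- **(C1)** The function $\mathcal Cg$ is Hölder continuous with exponent $1/2$. It satisfies $\bar\partial\mathcal Cg=g$ in distributions, and $\|\partial\mathcal Cg\|_{L^2}=\|g\|_{L^2}$.
- **(C2)** A continuous function with $\bar\partial u=0$ in distributions is holomorphic. Hence a continuous, compactly supported $\varphi$ with bounded $\bar\partial\varphi$ equals $\mathcal C\bar\partial\varphi$.
- **(C3)** If $g$ vanishes outside a set of area at most $\pi r^2$, then $\|\mathcal Cg\|_\infty\le2r\|g\|_\infty$. Indeed, among sets of a given area, a disc centered at $z$ maximizes the integral of $|z-\zeta|^{-1}$.

**Example.** The transform of the indicator of $D(z_0,t)$ equals $\overline{z-z_0}$ inside this disc. Next, let $\omega_h(z)=h^{-2}\omega(z/h)$, where $\omega$ is a fixed radial mollifier supported in $D(0,1)$. Convolution with $\omega_h$ preserves holomorphic functions. The function $\mathcal C\omega_h$ is smooth and equals $1/(\pi z)$ for $|z|\ge h$. By scaling,

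$$
|\nabla\mathcal C\omega_h(z)|\le\frac{C}{(h+|z|)^2},\qquad
|\nabla^2\mathcal C\omega_h(z)|+\frac{|\bar\partial\mathcal C\omega_h(z)|}{h}\le\frac{C}{(h+|z|)^3}. \tag{2}
$$

## 3 Methodology

The design domain $\Omega$ is a bounded open convex polygon. A ground structure consists of finitely many nodes in $\overline\Omega$ and straight elements between them, which may cross or overlap. An element $e=[p,q]$ has length $\ell_e$, unit direction $t_e$, area $a_e\ge0$ and moment of inertia

$$
I_e=c_{\mathrm{II}}a_e^2+c_{\mathrm{III}}a_e^3,\qquad c_{\mathrm{II}},c_{\mathrm{III}}\ge0.
$$

We assume $c_{\mathrm{II}}>0$ except in Section 3.5.

Each node has a displacement $u(p)\in\mathbb C$ and a rotation $\theta(p)\in\mathbb R$. The axial strain $\varepsilon_e$, the chord rotation $\psi_e$ and the root-mean-square curvature $\kappa_e\ge0$ are defined by

$$
\varepsilon_e+\mathrm i\psi_e=\frac{u(q)-u(p)}{q-p},\qquad
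\ell_e^2\kappa_e^2=4(\phi_p^2+\phi_p\phi_q+\phi_q^2),
$$

where $\phi_p=\theta(p)-\psi_e$ and $\phi_q=\theta(q)-\psi_e$. Thus $\kappa_e$ is a seminorm of $(u,\theta)$, and

$$
\max(|\phi_p|,|\phi_q|)\le\ell_e\kappa_e\le4\max(|\phi_p|,|\phi_q|). \tag{3}
$$

With unit Young modulus, the usual Euler–Bernoulli stiffness matrix has the quadratic form

$$
\mathcal E_{\mathbf a}(u,\theta)=\sum_ea_e\ell_e\varepsilon_e^2+\mathcal B_{\mathbf a}(u,\theta),\qquad
\mathcal B_{\mathbf a}(u,\theta)=\sum_eI_e\ell_e\kappa_e^2 .
$$

We fix a finite set $S$ of at least two supports. Each is pinned ($u=0$) or clamped ($u=0$, $\theta=0$). Forces $f_y\in\mathbb C$, not all zero, act on a finite set $Y$ disjoint from $S$. Every ground structure has $S\cup Y$ among its nodes. Put $\langle f,u\rangle=\sum_y\operatorname{Re}(\bar f_yu(y))$. The compliance and its global minimum are

$$
c(\mathbf a)=\sup_{u,\theta}\big[2\langle f,u\rangle-\mathcal E_{\mathbf a}(u,\theta)\big]
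=\sup_{\mathcal E_{\mathbf a}(u,\theta)\le1}\langle f,u\rangle^2,\qquad
c^*=\inf\Big\{c(\mathbf a):\sum_ea_e\ell_e\le V\Big\}, \tag{4}
$$

where $(u,\theta)$ satisfies the support conditions. This is the single-load problem of Tyburec et al. (2021).

**Definition 1.** Fix $\Lambda>1$. A ground structure is *regular of size $h$* if

- its nodes are at mutual distances at least $h$;
- they are the vertices of a conforming triangulation of $\Omega$ with edge lengths at most $\Lambda h$ and angles at least $1/\Lambda$;
- every edge of this triangulation is an element.

Further elements are allowed, up to the fully connected ground structure. Uniform refinement of any triangulation with $S\cup Y$ among its vertices gives such a family.

Throughout, $h$ is small and $L=\log(1/h)$. Constants $C$ may depend on $\Omega,\Lambda,S,Y$ and $f$, but not on $h$, $V$, $c_{\mathrm{II}}$, $c_{\mathrm{III}}$, the ground structure or the design. We abbreviate

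$$
\Gamma_h=\frac{hL^3}{c_{\mathrm{II}}V^2}.
$$

### 3.1 Bending energy controls shear

On a regular ground structure, we extend $u$ to a continuous function that is real-affine on each triangle $T$. Then $g=\bar\partial u$ has a constant value $g_T$ on $T$. We set $g=0$ outside $\Omega$.

Let $\rho\ge1$ be a function on $\Omega$ such that

$$
\int_\Omega\rho\le C,\qquad \sup_T\rho\le C\inf_T\rho\quad\text{for every triangle }T. \tag{5}
$$

Assign to each triangle the volume $V\int_T\rho\big/\int_\Omega\rho$, and divide it equally among its three edges. All other elements receive zero area. We call the result the *design with density $\rho$*. Its volume is $V$.

**Lemma 1.** *The design $\mathbf a$ with density $\rho$ satisfies, for all $(u,\theta)$,*

$$
\|\rho g\|_{L^2}^2\le\frac{Ch}{c_{\mathrm{II}}V^2}\,\mathcal B_{\mathbf a}(u,\theta).
$$

*Proof.* Each edge $e$ of $T$ satisfies

$$
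\varepsilon_e+\mathrm i\psi_e=\partial u|_T+g_T\bar t_e^{\,2}. \tag{6}
$$

By the angle condition, the three points $\bar t_e^{\,2}$ are uniformly separated on the unit circle. They therefore span a triangle whose width is at least $1/C$ in every direction. Taking imaginary parts in (6) gives $|g_T|\le C\max|\psi_e-\psi_{e'}|$, where the maximum runs over pairs of edges of $T$. Any two of these edges share a node and its rotation. So (3) yields

$$
|g_T|^2\le Ch^2\sum_{e\subset\partial T}\kappa_e^2.
$$

By (5), the same edges satisfy

$$
I_e\ell_e\ge c_{\mathrm{II}}\frac{(a_e\ell_e)^2}{\ell_e}\ge\frac{c_{\mathrm{II}}V^2h^3}{C}\big(\sup_T\rho\big)^2 .
$$

Hence $\int_T\rho^2|g|^2\le Ch(c_{\mathrm{II}}V^2)^{-1}\sum_{e\subset\partial T}I_e\ell_e\kappa_e^2$. Summing over $T$ completes the proof. ∎

### 3.2 A design with vanishing compliance

We place the stiff spots on a net that becomes denser towards the boundary, as in the sampling theory of holomorphic functions (Coifman and Rochberg, 1980).

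Let $\delta(z)$ be the distance from $z\in\Omega$ to $\partial\Omega$, and set $\eta=1/50$. For each integer $k$, choose a maximal $\eta2^{-k}$-separated subset of $\{2^{-k}\le\delta<2^{1-k}\}$. It has at most $C2^k$ points. Enumerate all these points as $z_1,z_2,\dots$ Then $\sum_j\delta(z_j)^{3/2}\le C$, and every $z\in\Omega$ has a point $z_j$ with

$$
|z-z_j|\le\eta\,\delta(z). \tag{7}
$$

Define

$$
\rho_h(\zeta)=1+\frac1L\sum_j\frac{\delta(z_j)^{3/2}}{(h+|\zeta-z_j|)^2}. \tag{8}
$$

Since $\int_\Omega(h+|\zeta-z|)^{-2}\le CL$ for every $z$, this density satisfies (5). Let $\mathbf a^h$ be the corresponding design. It depends on neither the loads nor the supports.

**Proposition 1.** *For every $(u,\theta)$, with no support conditions imposed, there are $\alpha,\beta\in\mathbb C$ such that*

$$
\max_{z\in\overline\Omega}|u(z)-\alpha-\beta z|^2\le C\,\Gamma_h\,\mathcal B_{\mathbf a^h}(u,\theta).
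$$

*The constant depends only on $\Omega$ and $\Lambda$.*

*Proof.* Put $G=\|\rho_hg\|_{L^2}$. By Lemma 1, it suffices to show that $|u-\alpha-\beta z|\le CL^{3/2}G$.

As $g$ is constant on each triangle, the Cauchy–Schwarz inequality gives

$$
|\mathcal Cg(z)|\le C\int\frac{|g(\zeta)|}{h+|\zeta-z|}\le CL^{1/2}\|g\|_{L^2}\le CL^{1/2}G. \tag{9}
$$

By (C1) and (C2), the function $U=u-\mathcal Cg$ is holomorphic in $\Omega$ and Hölder continuous on $\overline\Omega$ with exponent $1/2$. Cauchy's estimates then show that

$$
M=\sup_\Omega\delta^{3/2}|U''|
$$

is finite. We will prove that

$$
M\le CL^{3/2}G. \tag{10}
$$

Fix a disc $D(z_*,r_*)\subset\Omega$.

*Step 1: a local bound on $U''$.* Define

$$
J(z)=\int\frac{|g(\zeta)|}{(h+|\zeta-z|)^3}.
$$

This function changes by at most a bounded factor when $z$ moves by $O(h)$. From (8) and the Cauchy–Schwarz inequality,

$$
J(z_j)\le L\,\delta(z_j)^{-3/2}\int_\Omega\frac{\rho_h|g|}{h+|\zeta-z_j|}\le CL^{3/2}\delta(z_j)^{-3/2}G. \tag{11}
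$$

Suppose that a disc $D(z',t)$ with $t\le h$ lies in a single triangle. By the example in Section 2, $u-\mathcal C(g1_{D(z',t)})$ is complex-affine in this disc. Therefore

$$
U''(z')=-\frac2\pi\int_{|\zeta-z'|>t}\frac{g(\zeta)}{(z'-\zeta)^3}.
$$

The region $|\zeta-z'|>h$ contributes at most $CJ(z')$. Every triangle meeting $D(z',h)$ has $|g_T|\le ChJ(z')$, so the remaining region contributes at most $ChJ(z')/t$. Thus

$$
|U''(z')|\le C\,\frac ht\,J(z'). \tag{12}
$$

*Step 2: every point is close to a point where $U''$ is controlled.* Let $z\in\Omega$, write $\delta=\delta(z)$, and choose $z_j$ as in (7). Put $s=\eta\min(h,\delta)$. Only boundedly many edges meet $D(z_j,2s)$. Comparing areas, we find $z'\in D(z_j,s)$ at distance at least $t=s/C$ from all edges. Note that $|z'-z|\le2\eta\delta$. We claim that

$$
|U''(z')|\le CL^{3/2}\delta^{-3/2}G. \tag{13}
$$

If $\delta\ge h$, then $h/t\le C$, and (13) follows from (11) and (12).

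If $\delta<h$, consider the point $z+(h/r_*)(z_*-z)$. It lies within $Ch$ of $z$ and, by convexity, at distance at least $h$ from $\partial\Omega$. Applying (7) to it gives a net point $z_i$ with $|z_i-z'|\le Ch$ and $\delta(z_i)\ge h/2$. Hence $J(z')\le CL^{3/2}h^{-3/2}G$. Now $h/t\le Ch/\delta$ and $h^{-1/2}\delta^{-1}\le\delta^{-3/2}$, so (12) again gives (13).

*Step 3: absorption.* On $D(z,\delta/2)$ we have $|U''|\le2^{3/2}M\delta^{-3/2}$. Hence $|U'''|\le12M\delta^{-5/2}$ on $D(z,\delta/4)$. Together with (13), this gives

$$
\delta^{3/2}|U''(z)|\le CL^{3/2}G+24\eta M.
$$

Since $24\eta<1/2$ and $M$ is finite, taking the supremum over $z$ proves (10).

Finally, convexity gives $\delta(z_*+\tau(z-z_*))\ge(1-\tau)r_*$ for $0\le\tau\le1$. By Taylor's formula,

$$
|U(z)-U(z_*)-U'(z_*)(z-z_*)|\le CM\int_0^1(1-\tau)^{-1/2}\,d\tau\le CM.
$$

With (9) and (10), this proves the proposition for $\beta=U'(z_*)$. ∎

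**Theorem 1.** *On a regular ground structure of small size $h$, the design $\mathbf a^h$ satisfies*

$$
c(\mathbf a^h)\le C\Big(\sum_y|f_y|\Big)^2\,\frac{h\log^3(1/h)}{c_{\mathrm{II}}V^2}
$$

*for every system of nodal forces. The constant depends only on $\Omega$, $\Lambda$ and the distance between two of the supports.*

*Proof.* Let $\mathcal E_{\mathbf a^h}(u,\theta)\le1$. By Proposition 1, $|\alpha+\beta z|\le C\Gamma_h^{1/2}$ at the two supports. A complex-affine function is determined by two values, so the same bound holds on $\overline\Omega$ with a larger constant. Therefore $\max|u|\le C\Gamma_h^{1/2}$, and (4) gives the claim. ∎

### 3.3 Matching lower bound

For a smooth $u$, set $\theta=\operatorname{Im}\partial u$. The number $\varepsilon_e+\mathrm i\psi_e$ is the mean of $\partial u+\bar t_e^{\,2}\bar\partial u$ along $e$. If $\ell_e\ge h$, then (3) gives

$$
|\varepsilon_e|\le C\sup_e|\nabla u|,\qquad
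\kappa_e\le C\sup_e\Big(|\nabla^2u|+\frac{|\bar\partial u|}h\Big). \tag{14}
$$

By Hermite interpolation, we fix a complex polynomial $P$ with

$$
P=P'=0\ \text{ on }S,\qquad\langle f,P\rangle=1. \tag{15}
$$

When $c_{\mathrm{III}}=0$, testing with $P$ already gives a lower bound of order $h$. To gain the factor $L^3$, we replace $P$ by a similarity near the elements that carry the largest bending moments. The transition zones must be cheap, however the moments are distributed in them.

#### 3.3.1 Cutting off a holomorphic function

The first lemma makes the shear of a cut-off vanish quadratically at prescribed points. Its aim is similar to that of the correction theorem of Uy (1979), but its proof is elementary.

**Lemma 2.** *Let $F$ be a polynomial with $|F|\le R^2$ on $D(x,2R)$. Let finitely many points $x_e$ and radii $r_e>0$ satisfy $\sum_er_e^2\le R^2$. Then there is a continuous function $\varphi$, equal to $F$ on $D(x,R)$ and to zero outside $D(x,2R)$, such that*

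$$
|\varphi|\le CR^2,\qquad
|\bar\partial\varphi(z)|\le CR\,\min\Big\{1,\ \min_e\frac{|z-x_e|^2}{r_e^2}\Big\}\quad\text{a.e.}
$$

*The constant is absolute.*

*Proof.* By scaling, assume $x=0$ and $R=1$. For $j\ge0$, consider the annuli

$$
\mathcal A_j=\Big\{z:\big||z|-\tfrac32\big|\le\tfrac12-2^{-j-2}\Big\}.
$$

Choose a smooth $\chi$ that equals one for $|z|\le5/4$ and zero for $|z|\ge7/4$. For $j\ge0$, choose a smooth $\chi_j$ with values in $[0,1]$ that equals one on $\mathcal A_j$, vanishes outside $\mathcal A_{j+1}$, and satisfies $|\bar\partial\chi_j|\le C_12^j$. Put $\sigma=1/(8C_1)$ and

$$
B_j=\bigcup_eD(x_e,\sigma2^{-j}r_e).
$$

The area of $B_j$ is at most $\pi\sigma^24^{-j}$. Define recursively

$$
b_0=F\,\bar\partial\chi,\qquad w_j=\mathcal C(b_j1_{B_j}),\qquad b_{j+1}=-w_j\,\bar\partial\chi_j .
$$

Each $b_j$ is supported in $\mathcal A_j$. By (C3), $\|w_j\|_\infty\le2\sigma2^{-j}\|b_j\|_\infty$. Hence $\|b_{j+1}\|_\infty\le\frac14\|b_j\|_\infty$, and so $\|b_j\|_\infty\le C4^{-j}$.

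It follows that

$$
\varphi=\chi F-\sum_{j\ge0}\chi_jw_j
$$

converges uniformly, is bounded by $C$, and has the required values for $|z|\le1$ and $|z|\ge2$. Since $\bar\partial(\chi_jw_j)=b_j1_{B_j}-b_{j+1}$, we obtain

$$
\bar\partial\varphi=\sum_{j\ge0}b_j1_{\mathbb C\setminus B_j}.
$$

At a point $z$, the $j$-th term is nonzero only if $2^{-j}\le|z-x_e|/(\sigma r_e)$ for all $e$. Summing $C4^{-j}$ over these indices gives the bound. ∎

#### 3.3.2 Choosing the scale

Let $\nu$ be a finite measure on the plane with total mass $A$. Denote by $\mathcal D_k$ the family of half-open dyadic squares of side $2^{-k}$, and by $x_Q$ the center of $Q$. We call $Q\in\mathcal D_k$ a *satellite* if some $Q'\in\mathcal D_k$ satisfies

$$
\nu(Q')\ge\nu(Q),\qquad 4\cdot2^{-k}\le|x_Q-x_{Q'}|\le30\cdot2^{-k}.
$$

The next lemma bounds the satellites of all scales together. The count is of the kind that underlies well-separated pair decompositions (Callahan and Kosaraju, 1995).

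**Lemma 3.** *With an absolute constant,*

$$
\sum_k\ \sum_{\text{satellites }Q\in\mathcal D_k}\min\{\nu(Q),1\}^{3/2}\le CA.
$$

*Proof.* We may restrict $k$ to a finite interval. Fix $t>0$. Among the squares of these generations with mass at least $t$, those that are minimal under inclusion are disjoint. Choose one point in each. The resulting set $Z$ has at most $A/t$ points and meets every such square of mass at least $t$.

Let $n_k$ be the number of satellites in $\mathcal D_k$ with mass at least $t$. Let $p_k$ be the largest size of a subset of $Z$ with mutual distances at least $s=2^{-k}$. We claim that

$$
p_k\ge p_{k-6}+n_k/C. \tag{16}
$$

Take a $64s$-separated set $Z'\subset Z$ with $p_{k-6}$ points. For each counted satellite $Q$, choose $y\in Z\cap Q$ and $y'\in Z\cap Q'$. Then $2s<|y-y'|<32s$. At least one of $y,y'$ is at distance at least $s$ from $Z'$. Otherwise $Z'$ would contain two distinct points less than $34s$ apart. This point lies within $31s$ of $x_Q$.

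We can select at least $n_k/C$ of the counted satellites with centers at least $64s$ apart. Adding their points to $Z'$ gives an $s$-separated set, which proves (16).

Summing (16) over $k$ gives $\sum_kn_k\le C|Z|\le CA/t$. Multiply by $\frac32t^{1/2}$ and integrate over $0<t<1$. ∎

#### 3.3.3 Virtual work

**Theorem 2.** *Let $c_{\mathrm{III}}=0$. There is $h_0>0$, depending only on $\Omega,S,Y,f,V$ and $c_{\mathrm{II}}$, with the following property. If $h\le h_0$, then every ground structure in $\overline\Omega$ whose elements have length at least $h$ satisfies*

$$
c^*\ge\frac1C\,\frac{h\log^3(1/h)}{c_{\mathrm{II}}V^2}.
$$

No regularity is assumed here. Together with Theorem 1, this proves (1).

*Proof.* Let $\mathbf a$ be a feasible design with compliance $c$. We may assume $c\le\Gamma_h$. The element energy is the minimum of the beam energy for given end values, so subdividing an element does not change $c$. We may thus also assume $h\le\ell_e<2h$. Below, $o(1)$ refers to $h\to0$ and is uniform in the ground structure and the design.

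*Step 1: the bending moments.* Let $\varepsilon_e^*$ and $\kappa_e^*$ belong to an equilibrium state, whose energy is $c$. Put $W_e=I_e\ell_e\kappa_e^*$. The principle of virtual work and the Cauchy–Schwarz inequality give

$$
\langle f,u\rangle\le\sqrt{cV}\,\max_e|\varepsilon_e|+\sum_eW_e\kappa_e \tag{17}
$$

for every $(u,\theta)$ satisfying the support conditions.

Let $\nu$ place the mass $W_e^{2/3}$ at the midpoint $x_e$ of each element. We have $I_e\ell_e\le c_{\mathrm{II}}(a_e\ell_e)^2/h$. By Hölder's inequality, the total mass satisfies

$$
A=\sum_e\big(I_e\ell_e\kappa_e^{*2}\big)^{1/3}(I_e\ell_e)^{1/3}\le\Big(\frac{c\,c_{\mathrm{II}}V^2}{h}\Big)^{1/3}.
$$

It therefore suffices to prove $A>\gamma L$ for a constant $\gamma>0$ that depends only on $\Omega,S,Y$ and $f$. Suppose that $A\le\gamma L$.

*Step 2: the scale and the centers.* At least $L/4$ integers $k$ satisfy $h^{1/2}\le2^{-k}\le h^{1/4}$. For one of them, the inner sum in Lemma 3 is at most $C\gamma$. We take $\gamma$ so small that $C\gamma<1$. The truncation at one is then inactive, so

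$$
\sum_{\text{satellites }Q\in\mathcal D_k}\nu(Q)^{3/2}\le C\gamma. \tag{18}
$$

Fix this $k$, and put $s=2^{-k}$ and $R=6s$. For small $h$ we have $2h<s$.

Go through the squares of $\mathcal D_k$ with positive mass in order of non-increasing mass. Select the center of a square if it is more than $30s$ away from all centers selected before. Let $X$ be the set of selected centers. The elements with $W_e>0$ fall into three classes:

- *inner* elements, with $|x_e-x|<5s$ for some $x\in X$;
- *transition* elements of a center $x\in X$, with $5s\le|x_e-x|<13s$;
- *outer* elements, which are all the others.

Let $Q$ contain the midpoint of a transition or outer element. Then $x_Q$ is at least $4s$ away from $X$. In particular it was not selected, so a selected center lies within $30s$ of it and belongs to a square of mass at least $\nu(Q)$. Thus $Q$ is a satellite.

Let $m_x$ be the sum of $W_e^{2/3}$ over the transition elements of $x$. Their midpoints lie in boundedly many satellites, and different centers use different satellites. Also $\sum_{x_e\in Q}W_e\le\nu(Q)^{3/2}$. Hence (18) gives

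$$
\sum_{x\in X}m_x^{3/2}+\sum_{e\text{ outer}}W_e\le C\gamma. \tag{19}
$$

*Step 3: the virtual displacement.* For $x\in X$, the polynomial

$$
F_x(z)=P(z)-P(x)-P'(x)(z-x)
$$

is bounded by $CR^2$ on $D(x,2R)$. After dividing by this constant, apply Lemma 2 with the midpoints of the transition elements of $x$ and the radii

$$
r_e=R\,W_e^{1/3}m_x^{-1/2}.
$$

Multiplying back, we obtain a function $\varphi_x$ equal to $F_x$ on $D(x,R)$. Set

$$
u=P-\sum_{x\in X}\varphi_x*\omega_h,\qquad\theta=\operatorname{Im}\partial u .
$$

The terms of the sum have disjoint supports. By (C2), $\varphi_x*\omega_h=(\mathcal C\omega_h)*\bar\partial\varphi_x$. So (2) and Lemma 2 give

$$
|u-P|+|\nabla(u-P)|\le CRL. \tag{20}
$$

Near an inner element, $u$ equals the similarity $P(x)+P'(x)(z-x)$, so $\kappa_e=0$. Near an outer element, $u=P$, so $\kappa_e\le C$.

Now let $e$ be a transition element of $x$. Every $z\in e$ satisfies $h+|z-\zeta|\ge|\zeta-x_e|$. By (14), (2) and Lemma 2,

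$$
\kappa_e\le C+C\int\frac{|\bar\partial\varphi_x(\zeta)|}{|\zeta-x_e|^3}
\le C+CR\int_0^\infty\min\Big\{1,\frac{t^2}{r_e^2}\Big\}\frac{dt}{t^2}\le\frac{CR}{r_e}.
$$

Thus $W_e\kappa_e\le Cm_x^{1/2}W_e^{2/3}$. Summing over all elements and using (19), we obtain

$$
\sum_eW_e\kappa_e\le C\gamma. \tag{21}
$$

*Step 4: the supports.* By (15) and (20), $u$ and $\partial u$ are $O(RL)$ on $S$. Subtract from $u$ the Hermite polynomial with these values and derivatives on $S$, and again set $\theta=\operatorname{Im}\partial u$. The support conditions now hold. The subtracted polynomial has coefficients $O(RL)$, so the left side of (21) increases by at most

$$
CRL\sum_eW_e\le CRL\,A^{3/2}=o(1).
$$

The corrected field has $\langle f,u\rangle=1+o(1)$ and $\max_e|\varepsilon_e|\le C$. Moreover, $cV\le\Gamma_hV=o(1)$. So (17) gives $1\le C\gamma+o(1)$. This is false if $\gamma$ and then $h_0$ are small enough. ∎

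### 3.4 Self-equilibrated loads

Suppose now that there are no supports, and that the forces have zero resultant and zero moment. The dilation in Proposition 1 is then free, and it determines the limit. Let

$$
m=\sum_y\operatorname{Re}(\bar f_y\,y)
$$

be Maxwell's load-path constant.

**Theorem 3.** *For self-equilibrated loads without supports, every ground structure satisfies $c^*\ge m^2/V$. On regular ground structures, $c^*\to m^2/V$ as $h\to0$.*

*Proof.* The field $u=z$, $\theta=0$ has $\varepsilon_e=1$, $\kappa_e=0$ and $\langle f,u\rangle=m$. This gives the lower bound.

For the upper bound, fix $0<\tau<1$ and start from the design $\tau\mathbf a^h$. Divide the remaining volume $(1-\tau)V$ equally among the edges of the triangles contained in $D_*=D(z_*,r_*/2)$.

Let $(u,\theta)$ have energy at most one for this design. The energy is monotone in the areas, so Proposition 1 and its proof apply with the volume $\tau V$. In their notation, $\max|u-\alpha-\beta z|$, $M$ and $\|g\|_{L^2}$ are all $o(1)$, uniformly in $(u,\theta)$. Since the loads are in equilibrium,

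$$
\langle f,u\rangle=m\operatorname{Re}\beta+o(1).
$$

Next, $\partial u-\beta=U'-U'(z_*)+\partial\mathcal Cg$, which is $o(1)$ in $L^2(D_*)$ by (C1). By (6), the root mean square of $\varepsilon_e-\operatorname{Re}\beta$ over the reinforced edges is $o(1)$. The axial energy of these edges is at most one, so

$$
|\operatorname{Re}\beta|\le\big((1-\tau)V\big)^{-1/2}+o(1).
$$

Therefore $\limsup c^*\le m^2/((1-\tau)V)$. Let $\tau\to0$. ∎

### 3.5 Timoshenko elements

The design $\mathbf a^h$ relies on elements that are much deeper than they are long. For such elements, neglecting shear deformation is not justified. We now show that including it removes the collapse.

We use the exact Timoshenko element. Its energy is the minimum of

$$
\int_e\Big[a_e(\operatorname{Re}\bar t_eu')^2+\mu a_e(\operatorname{Im}\bar t_eu'-\theta)^2+I_e\theta'^2\Big]\,ds \tag{22}
$$

over all $H^1$ functions $u,\theta$ on $e$ with the given end values. Primes denote derivatives with respect to arc length. The constant $\mu$ is the corrected shear modulus divided by the Young modulus, and we assume $0<\mu\le1$. The data of Tyburec et al. (2021) give $\mu=1/3$.

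We return to the supports $S$. Let $c_{\mathrm T}(V)$ be the infimum of the Timoshenko compliance over *all* ground structures in $\overline\Omega$ and all designs of volume at most $V$. Michell's constant is

$$
\mathcal M=\sup\Big\{\langle f,u\rangle:\ u\in C(\overline\Omega),\ u|_S=0,\ \Big|\operatorname{Re}\frac{u(q)-u(p)}{q-p}\Big|\le1\ \text{ for all }p\ne q\Big\}. \tag{23}
$$

The infimum of the compliance over all trusses is $\mathcal M^2/V$; see Appendix A.

**Theorem 4.** *For all $c_{\mathrm{II}},c_{\mathrm{III}}\ge0$ and $V>0$, we have $0<c_{\mathrm T}(V)\le\mathcal M^2/V$. Moreover,*

$$
\lim_{V\to0}V\,c_{\mathrm T}(V)=\mathcal M^2 .
$$

*Proof.* The energy (22) is at least the truss energy $a_e\ell_e\varepsilon_e^2$, which gives the upper bound. The field $u=P$, $\theta=0$ has energy at most $CV$ for every design, which gives positivity.

Fix $0<\tau<\mathcal M$. We first construct a smooth $u$ such that, with $\theta=\operatorname{Im}\partial u$,

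$$
|\operatorname{Re}\partial u|+|\bar\partial u|\le1\ \text{ on }\overline\Omega,\qquad
u=\theta=0\ \text{ on }S,\qquad\langle f,u\rangle\ge\mathcal M-\tau. \tag{24}
$$

Take a nearly optimal field $u_0$ in (23). Replace it by $\lambda^{-1}u_0(z_*+\lambda(z-z_*))$ with $\lambda$ slightly below one, and mollify. Both operations preserve the two-point inequality, which for smooth fields is the first condition in (24). The values on $S$ are now arbitrarily small, and we remove them by subtracting a polynomial with small coefficients.

Next, for each $y\in S$, subtract $\mathrm i\theta(y)(z-y)\chi_y(z)$. Here $\chi_y$ is a smooth logarithmic cut-off: it equals one near $y$, is supported in a small disc around $y$, and has $|z-y||\nabla\chi_y|$ as small as we wish. This removes the rotation at $y$ and changes $\operatorname{Re}\partial u$ and $\bar\partial u$ arbitrarily little. Dividing by a number close to one gives (24).

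Let $N=\max_{\overline\Omega}|\nabla\theta|$, and consider any design on any ground structure. Call an element thick if $a_e>\sqrt V$. The thick elements have total length at most $\sqrt V$. So the set $\Theta\subset\mathbb R$ of values that $\theta$ takes on them has measure at most $N\sqrt V$. Define

$$
\tilde\theta(z)=\int_0^{\theta(z)}1_{\mathbb R\setminus\Theta}(t)\,dt .
$$

This function is $N$-Lipschitz, vanishes on $S$, is constant on every thick element, and satisfies $|\tilde\theta-\theta|\le N\sqrt V$.

Along any element, $\bar t_eu'-\mathrm i\theta=\operatorname{Re}\partial u+\bar t_e^{\,2}\bar\partial u$ has modulus at most one. Since $\mu\le1$, the total energy of $(u,\tilde\theta)$ is at most

$$
V(1+N\sqrt V)^2+VN^2\big(c_{\mathrm{II}}\sqrt V+c_{\mathrm{III}}V\big).
$$

This bound does not depend on the ground structure or the design. Hence $\liminf_{V\to0}Vc_{\mathrm T}(V)\ge(\mathcal M-\tau)^2$. Let $\tau\to0$. ∎

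**Remark 1.** The exact element has a stiffness that is rational in $a_e$. The linearly interpolated Timoshenko element has a polynomial stiffness, as the moment-sum-of-squares hierarchy requires. The same test fields apply to it, with $1+N\sqrt V$ replaced by $1+N\sqrt V+N\max_e\ell_e$. It therefore does not collapse either.

## 4 Sample problems

The following problems are treated analytically.

### 4.1 Refinement of the two-element problem

In the problem of Section 1.1, $\Omega$ is the triangle with vertices $0$, $\mathrm i$ and $1+\mathrm i/2$. The first two are clamped, and the third carries a force whose horizontal component has magnitude $1.6$. The remaining data are $V=c_{\mathrm{II}}=1$ and $c_{\mathrm{III}}=0$.

Divide $\Omega$ into $n^2$ congruent triangles. By (1), the global minimum is of order $(\log n)^3/n$, whether we admit only the edges of these triangles or all connections between their vertices. In contrast, the field $u=\operatorname{Re}z$ shows that every truss has compliance at least $1.6^2=2.56$.

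### 4.2 Multiple load cases and self-weight

The design $\mathbf a^h$ does not depend on the loads. Theorem 1 therefore bounds any weighted sum of compliances. For $c_{\mathrm{III}}=0$ and fixed point loads, Theorem 2 applied to one load case gives the matching lower bound.

Now add self-weight with specific weight $w$. Its nodal forces have total magnitude at most $wV$, so Theorem 1 covers them. Its consistent nodal moments perform work at most

$$
\frac w{12}\sum_ea_e\ell_e^2|\theta(p)-\theta(q)|\le\frac w{12}\sum_ea_e\ell_e^3\kappa_e\le Cw\,h^{3/2}\Big(\frac{\mathcal B_{\mathbf a^h}}{c_{\mathrm{II}}}\Big)^{1/2}.
$$

The last step is the Cauchy–Schwarz inequality over the $O(h^{-2})$ edges. Hence the minimum compliance under self-weight is also $O(h\log^3(1/h))$.

### 4.3 Four balanced forces

Apply unit radial forces at $\pm1$ and $\pm\mathrm i$, with no supports. If all four point outwards, then $m=4$, and both the truss optimum and the frame limit equal $16/V$.

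Now reverse the two vertical forces. The truss optimum remains $16/V$: two crossing bars attain it, and the field $u=\bar z$ proves it optimal. But now $m=0$, so by Theorem 3 the frame optimum tends to zero.

### 4.4 Bounded cross-sections

A fixed bound $a_e\le\bar a$ prevents the collapse, since testing with $P$ gives

$$
c\ge\frac{1}{CV(1+c_{\mathrm{II}}\bar a+c_{\mathrm{III}}\bar a^2)}.
$$

However, it does not restore Michell's value. Take $\Omega=(-1,1)^2$ with triangulated dyadic square grids. Place supports at $\pm\mathrm i\lambda$ and a unit horizontal force at $\lambda$, where $\lambda\le1/4$ is a power of two. The field $u=\operatorname{Re}z$ shows that every truss has compliance at least $\lambda^2/V$.

The design with density $\rho=1$ has areas $O(h)$, so it satisfies the area bound for small $h$. Let $(u,\theta)$ have energy at most one, and put $U=u-\mathcal Cg$. Lemma 1 and (9) show that $\|g\|_{L^2}$ and $\max|\mathcal Cg|$ are $o(1)$. The axial energy, (6) and (C1) give

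$$
\|\operatorname{Re}U'\|_{L^2(\Omega)}\le CV^{-1/2}+o(1).
$$

Since $\operatorname{Re}U'$ is harmonic, $|U''|\le CV^{-1/2}+o(1)$ on $D(0,1/2)$. As $U(\pm\mathrm i\lambda)=o(1)$, it follows that $|u(\lambda)|\le C\lambda^2V^{-1/2}+o(1)$, with $C$ independent of $\lambda$. Hence

$$
\limsup_{h\to0}c\le C\lambda^4/V .
$$

For small $\lambda$, this is an arbitrarily small fraction of the truss optimum.

## 5 Conclusions

The global minimum of the Euler–Bernoulli frame problem is not stable under refinement of the ground structure. For the quadratic inertia law and finitely many supports, at least two in number, it tends to zero at the exact order $h\log^3(1/h)$. For self-equilibrated loads it tends to Maxwell's bound. Optimality certificates remain valid on each fixed ground structure, but the values they certify do not approximate a physical optimum as the ground structure grows.

The effect is asymptotic. In units where the domain has size one, our upper bound falls below the truss value only when $h\log^3(1/h)$ is small compared with $c_{\mathrm{II}}V$. An upper bound on the areas prevents the collapse but can leave an arbitrarily large discrepancy. Timoshenko elements remove both problems: for small volumes they recover Michell's value, uniformly over all ground structures.

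Two questions remain open. The first is the purely cubic Euler–Bernoulli law, for which the shear modulus of a uniform lattice stays bounded as $h\to0$ and our construction does not apply. The second is the value of the Timoshenko infimum at a fixed positive volume, and whether a frame with finitely many elements attains it.

## Appendix A: The limit for trusses

For completeness, we prove the classical fact that the infimum of the truss compliance is $\mathcal M^2/V$. Every field admissible in (23) has truss energy at most $V$, which gives the lower bound.

For the converse, take fully connected regular ground structures of size $h$. By the minimax theorem, the truss optimum equals

$$
\sup_u\big[2\langle f,u\rangle-V\max_e\varepsilon_e^2\big]=\frac{\mathcal M_h^2}V,\qquad
\mathcal M_h=\max\{\langle f,u\rangle:\ u|_S=0,\ |\varepsilon_e|\le1\text{ for all }e\}.
$$

The three edge strains of a triangle control its strain tensor. So the piecewise affine interpolants of admissible fields have uniformly bounded symmetric gradients.

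Korn's inequality bounds the $W^{1,4}(\Omega)$-distance of a field from the rigid motions by the $L^4$ norm of its symmetric gradient (Durán and Muschietti, 2004). The space $W^{1,4}(\Omega)$ embeds compactly in $C(\overline\Omega)$, and the two supports control the rigid motion. Hence $\mathcal M_h$ is finite, and every sequence of maximizers with $h\to0$ has a uniformly convergent subsequence. The nodes become dense and all pairs of them are connected, so the limit is admissible in (23). Thus $\limsup_{h\to0}\mathcal M_h\le\mathcal M$. ∎
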